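# Every bounded open convex set is a section of a convex hull for non-negative mixed-integer quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer and Letchford associated a convex hull with quadratic programs in $n_1$ non-negative integer and $n_2$ non-negative continuous variables. They found that it is not closed, and went on to study its closure. We ask which shapes can be cut out of the hull itself by affine subspaces. We show that, for each $d$, there are $n_1$ and $n_2$ such that every bounded open convex subset of $\mathbb R^d$ is a section of the hull. The section can be defined by rational data exactly when the rational points of the set are recursively enumerable. Consequently, for fixed and sufficiently large $n_1$ and $n_2$, it is undecidable whether given rational numbers are the first and second moments of a random vector in $\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}$. Membership of a rational point in the closure, by contrast, is always decidable.

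**Keywords** Mixed-integer quadratic programming · Convex analysis · Universal convex sets · Truncated moment problem · Undecidability

**Mathematics Subject Classification** 90C11 · 90C26 · 52A20 · 44A60 · 03D35

## 1 Introduction

A quadratic objective function becomes linear once each product $x_ix_j$ is replaced by a new variable $y_{ij}$. For a problem with $n=n_1+n_2$ non-negative variables, of which $n_1$ are integer, this leads to the set

$$F^+_{n_1,n_2}=\left\{(x,y):\ x\in\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2},\ \ y_{ij}=x_ix_j\ \ (1\le i\le j\le n)\right\}.$$

We write $H_{n_1,n_2}$ for its convex hull. Burer and Letchford [4, Proposition 1] observed that this hull is not closed. They therefore worked with its closure, which they called $\mathrm{MIQ}^+_{n_1,n_2}$.

The two sets have the same valid linear inequalities, but the hull has a meaning of its own. It is exactly the set of first and second moments of random vectors with $n_1$ non-negative integer and $n_2$ non-negative real components. It is thus natural to ask how much geometry is lost in taking the closure. We make this precise as follows: *which convex sets arise by intersecting $H_{n_1,n_2}$ with an affine subspace?* We know of no earlier work on this question.

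We give a complete answer for bounded open sets. For each $d$ there is a single pair $(n_1,n_2)$ such that *every* bounded open convex set in $\mathbb R^d$ arises in this way. Moreover, such a set arises from rational data if and only if its rational points can be listed by an algorithm (Theorem 3). The closure is far more restricted: the boundary of each of its sections is covered by countably many algebraic hypersurfaces.

Two consequences concern computation. First, membership of a rational point in $H_{n_1,n_2}$ is undecidable once $n_1$ and $n_2$ are large enough, although membership in $\mathrm{MIQ}^+_{n_1,n_2}$ is decidable. The closest earlier result, due to Onnis and Infusino [15], concerns moments of high order on an integer lattice. Ours needs only order two. This is the lowest possible order, since the feasible first moments simply fill the orthant. Second, when all moments but $y_{nn}$ are fixed at rational values, the infimum of the feasible values of $y_{nn}$ can be a non-computable number.

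There are two obstacles. Moments impose a quadratic equation only on average, so multiplication cannot be encoded directly. Also, a section allows no auxiliary coordinates, so every moment of every auxiliary variable has to be prescribed in advance. We overcome the first obstacle with the units of a cubic number field, and the second by showing that bounded rational sections are closed under projection.

Section 2 discusses earlier work. Section 3 gives the definitions, treats the closure and presents some elementary constructions. The projection theorem is proved in Sect. 4, and the arithmetic encoding is developed in Sect. 5. The two are combined in Sect. 6 to prove the main theorem. Section 7 contains the computational consequences, and Sect. 8 some open questions.

## 2 Literature review

We discuss quadratic hulls in Sect. 2.1, moment problems in Sect. 2.2, universal convex sets in Sect. 2.3, and tools from logic and number theory in Sect. 2.4.

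### 2.1 Quadratic hulls

The extreme points and rays of $\mathrm{MIQ}^+_{n_1,n_2}$, and several families of its facets, were determined in [4]. Later work on these and related sets has concentrated on valid inequalities (e.g., [3, 20]). For the binary analogue, the Boolean quadric polytope, membership is $\mathcal{NP}$-complete [16].

Del Pia, Dey and Molinaro [7] proved that the following problem lies in $\mathcal{NP}$, and so is decidable: given a rational polyhedron and a rational quadratic polynomial $f$, is there a mixed-integer point of the polyhedron with $f\le0$? Polynomial-time algorithms in fixed dimension have appeared recently; see [1, 6] and the references therein. When arbitrarily many quadratic constraints are allowed, integer programming is undecidable [12].

### 2.2 Moment problems

By Richter's theorem [17], any finite list of moments of a probability measure is shared by a finitely supported probability measure on the same set. Membership in $H_{n_1,n_2}$ is therefore the *truncated moment problem* of order two on $\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}$.

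The truncated moment problem on $\mathbb Z_+$ was solved for all orders in [11]. Onnis and Infusino [15] showed that the problem on $\mathbb Z^d$ is undecidable for $d\ge13$ and every sufficiently large order. They encode a Diophantine equation of degree $\delta$ in moments of order at least $4\delta+4$. Their reduction exploits non-closedness through a distant atom of small weight, and such an atom appears in our proof too. Their encoding of the equation is not available at order two.

### 2.3 Universal convex sets

Mazur asked whether one finite-dimensional symmetric convex body can have all symmetric planar convex bodies among its central sections, up to affine equivalence. The answer is negative [2, 9]. If sections through the boundary are allowed, however, universal sets exist. Grząślewicz [8] constructed a compact convex set in $\mathbb R^{d+2}$ that has every closed convex subset of the unit $d$-ball as a section. We borrow from that construction the idea of placing the sets over the points of a strictly convex curve. Our task differs in that the ambient set is given in advance.

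A related result of a computability-theoretic kind appears in [21]. There, closed convex subsets of a cube with recursively enumerable complement are obtained from entropy and rank cones by means of sections and linear images.

### 2.4 Tools from logic and number theory

A set is *recursively enumerable* (r.e.) if an algorithm can list its members. We use three classical theorems.

- *Tarski* [19]: a set defined by a first-order formula over the ordered field $\mathbb R$ with rational coefficients is semialgebraic over $\mathbb Q$, and a quantifier-free description can be computed.
- *Davis, Putnam, Robinson and Matiyasevich* (see [5]): every r.e. subset of $\mathbb Z_+^k$ has the form $\{a:\exists\, b\in\mathbb Z_+^l,\ P(a,b)=0\}$ for some integer polynomial $P$.
- *Dirichlet* (see [14, Chap. I]): the unit group of an order in a totally real cubic field has rank two.

Integer linear programming with algebraic coefficients is decidable [13]. Hieronymi, Nguyen and Pak [10] showed that multiplication by a non-quadratic algebraic irrational leads to undecidability with four alternating blocks of quantifiers. In Sect. 5 we also use such an irrational, with one quadratic function in place of the alternations.

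## 3 The convex sets and their sections

This section fixes the notation, shows that the closure is well behaved, and records three simple constructions.

### 3.1 Definitions

Let $X=X_{n_1,n_2}=\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}$. The order in which the variables are listed will not matter. Put

$$\varphi(x)=\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^T .$$

We identify a pair $(x,y)$ with the symmetric matrix $M$, indexed by $0,\dots,n$, that has $M_{00}=1$, $M_{0i}=x_i$ and $M_{ij}=y_{ij}$. Then $M\in H_{n_1,n_2}$ if and only if $M=\mathbb E\,\varphi(x)$ for a finitely supported random vector $x$ in $X$. All our random vectors are finitely supported, and statements about them refer to the points of positive probability.

For a polynomial $f$ of degree at most two, $M[f]$ is the number obtained by replacing each monomial of $f$ by the corresponding entry of $M$. If $M=\mathbb E\,\varphi(x)$, then $M[f]=\mathbb Ef(x)$. We often use the fact that, if $f(x)\ge0$ and $M[f]=0$, then $f(x)=0$.

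**Definition 1** A set $C\subseteq\mathbb R^d$ is a *section* of $H_{n_1,n_2}$ if

$$C=\{t\in\mathbb R^d:\ M(t)\in H_{n_1,n_2}\}$$

for some affine map $M$ into $(x,y)$-space. The section is *rational* if $M$ can be chosen with rational coefficients. Sections of $\mathrm{MIQ}^+_{n_1,n_2}$ are defined in the same way. We call $C$ *representable* if it is a rational section of $H_{n_1,n_2}$ for some $n_1$ and $n_2$.

If $C$ is non-empty and bounded, then $M$ must be injective. In that case $C$ is an affine copy of the intersection of the hull with an affine subspace.

### 3.2 The hull and its closure

Let $H^N$ be the convex hull of those $\varphi(x)$, $x\in X$, for which the integer components of $x$ are at most $N$. Let $K$ be the cone of matrices $0\oplus\sum_jv_jv_j^T$ with $v_j\in\mathbb R^n_+$. By the theorems of Carathéodory and Tarski, $H^N$ and $H^N+K$ are semialgebraic over $\mathbb Q$, with descriptions computable from $N$.

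**Lemma 1** *We have $H_{n_1,n_2}=\bigcup_NH^N$ and $\mathrm{MIQ}^+_{n_1,n_2}=\bigcup_N(H^N+K)$.*

*Proof* The first equation is clear. The members of $K$ are recession directions of the closure by [4, Theorem 1], which gives one inclusion in the second.

For the other, consider a convergent sequence of convex combinations $\sum_j\mu_{kj}\varphi(x^{kj})$. By Carathéodory's theorem, the number of terms can be fixed. Pass to a subsequence along which each $\mu_{kj}$ converges, and each $x^{kj}$ either converges in $X$ or tends to infinity in norm.

In the latter case $\mu_{kj}\|x^{kj}\|^2$ is bounded, because the traces are. Hence $\mu_{kj}\to0$ and $\mu_{kj}x^{kj}\to0$, and we may assume that $\sqrt{\mu_{kj}}\,x^{kj}$ converges. These terms tend to members of $K$. The sum of the other terms tends to a member of $H_{n_1,n_2}$. □

**Proposition 1** *The set of rational points of $H_{n_1,n_2}$ is r.e. The set of rational points of $\mathrm{MIQ}^+_{n_1,n_2}$ is decidable.*

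*Proof* Both sets are r.e. by Lemma 1. Suppose that a rational $M$ lies outside the closure. By separation, there is a real quadratic polynomial $f$ with $f\ge0$ on $X$ and $M[f]<0$. Add a small positive multiple of $1+\|x\|^2$ to $f$, and then perturb the coefficients slightly. This gives a rational $f$ with $f>0$ on $X$ and $M[f]<0$.

Any such $f$ proves that $M$ lies outside the closure, and its positivity on $X$ can be tested by [7]. So the complement is r.e. as well. □

**Proposition 2** *The boundary of a section of $\mathrm{MIQ}^+_{n_1,n_2}$ is covered by the zero sets of countably many non-zero polynomials. If the section is rational, the polynomials can be taken to be rational.*

*Proof* The section is closed. By Lemma 1 it is a countable union of semialgebraic sets, defined over $\mathbb Q$ in the rational case. A boundary point of the section belongs to one of these sets and cannot be interior to it. It is therefore a zero of one of the non-zero polynomials describing that set. □

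For example, $\{t\in\mathbb R^2:t_1\ge0,\ e^{t_1}\le t_2\le2\}$ is not a section of any $\mathrm{MIQ}^+_{n_1,n_2}$. Its interior will turn out to be a rational section of a hull.

### 3.3 Three elementary constructions

The first construction is a version of [4, Proposition 7] for the hull.

**Lemma 2** *Let $P=\{x:Ax\le b\}$ be defined by $m$ rational inequalities, and let $T$ be the matrix with $T(1,x)=(1,x,b-Ax)$. Then $M\in\operatorname{conv}\varphi(X\cap P)$ if and only if $TMT^T\in H_{n_1,n_2+m}$.*

*Proof* Necessity follows by adding slack variables. Conversely, suppose that $TMT^T=\mathbb E\,\varphi(x,s)$. Then $M=\mathbb E\,\varphi(x)$ and $\mathbb E\|s-b+Ax\|^2=0$. Thus $b-Ax=s\ge0$. □

**Lemma 3** *The intersection of two representable sets is representable.*

*Proof* Let the sets be given by maps $M_1$ and $M_2$, in disjoint variables $x^1$ and $x^2$. Introduce an integer variable $z$, and order the variables as $(z,x^1,x^2)$. Define matrices $T_1,T_2$ by $T_1(1,x^1)=(1,1,x^1,0)$ and $T_2(1,x^2)=(1,0,0,x^2)$, and put

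$$M(t)=\tfrac12T_1M_1(t)T_1^T+\tfrac12T_2M_2(t)T_2^T .$$

If $M_1(t)$ and $M_2(t)$ lie in their hulls, then so does $M(t)$.

Conversely, suppose that $M(t)=\mathbb E\,\varphi(z,x^1,x^2)$. From $\mathbb E\,z(z-1)=0$ we get $z\in\{0,1\}$, and each value has probability $\frac12$. Next, $\mathbb E(1-z)x^1=0$ and $\mathbb E\,zx^2=0$. So $x^1=0$ when $z=0$, and $x^2=0$ when $z=1$. Hence $M_1(t)=\mathbb E[\varphi(x^1)\mid z=1]$ and $M_2(t)=\mathbb E[\varphi(x^2)\mid z=0]$. □

A *rational spectrahedron* is a set $\{t:Y(t)\succeq0\}$, where $Y$ is a rational affine map into the symmetric matrices.

**Lemma 4** *Every bounded rational spectrahedron is representable.*

*Proof* Let $Y$ have order $m$. Choose a positive integer $N$ with $N^2\ge m\operatorname{tr}Y(t)$ on the spectrahedron, and put $M(t)=\varphi(N\mathbf 1)+(0\oplus Y(t))$. If $M(t)\in H_{0,m}$, then $Y(t)$ is a covariance matrix, so $Y(t)\succeq0$.

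Conversely, if $Y(t)=\sum_{j=1}^mv_jv_j^T$, then the $2m$ vectors $N\mathbf 1\pm\sqrt m\,v_j$ are non-negative. The average of their images under $\varphi$ is $M(t)$. □

## 4 Projection

We now show that a bounded parameter can be removed from a representation. The idea is to add finitely many atoms whose weights have one degree of freedom that the new moments do not reveal.

### 4.1 A signed measure

**Lemma 5** *Let $D$ be a rational symmetric matrix, indexed by $0,\dots,n$, with $D_{00}=0$ and $n\ge 1$. There exist a set $\Omega\subseteq\{0,1\}^k\setminus\{0\}$, a vector $\nu\in\mathbb Z^\Omega$, a map $b:\Omega\to\mathbb Z^n_+$ and a rational $\kappa>0$ such that:*

*(a) a vector $\mu\in\mathbb R^\Omega$ satisfies $\sum_\omega\mu_\omega\,\omega\omega^T=0$ if and only if it is a multiple of $\nu$;*

*(b) $\sum_\omega\nu_\omega\,\varphi(b(\omega),\omega)=\kappa\,(D\oplus0)$;*

*(c) $b_i$ is identically zero whenever row $i$ of $D$ is zero.*

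*Proof* After scaling, we may assume that $D$ is integral. Let $m=2n+2$. We use $k=2m+2$ labels, called $p$, $p'$, and $j^+,j^-$ for $1\le j\le m$. Sets of labels are identified with their incidence vectors. For each sign, let $A^\pm=\{p,p',1^\pm,\dots,m^\pm\}$. The members of $\Omega$ are, for each sign:

- the set $A^\pm$, with weight $\nu=\pm1$;
- the two-element subsets of $A^\pm$ other than $\{p,p'\}$, with weight $\nu=\mp1$;
- the singletons $\{j^\pm\}$, with weight $\nu=\pm m$.

Suppose that $\sum\mu_\omega\omega\omega^T=0$. The entry $(p,p')$ gives $\mu_{A^-}=-\mu_{A^+}$. The other off-diagonal entries give $\mu_\omega=-\mu_{A^\pm}$ for each two-element set $\omega\subset A^\pm$ in $\Omega$. Since $j^\pm$ lies in $m+1$ such sets, its diagonal entry gives $\mu_{\{j^\pm\}}=m\mu_{A^\pm}$. So $\mu$ is a multiple of $\nu$. Conversely, $\nu$ satisfies all of these equations, and in the entries $(p,p)$ and $(p',p')$ the two signs cancel. This proves (a).

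For functions on $\Omega$, define $\langle f,f'\rangle=\sum_\omega\nu_\omega f(\omega)f'(\omega)$. Let $z_l(\omega)=\omega_l$. We have $\langle1,1\rangle=0$, because the two signs cancel. We also have $\langle z_l,z_{l'}\rangle=\langle z_l,1\rangle=0$, by (a) and the identity $z_l^2=z_l$. Property (b) therefore amounts to

$$\langle b_i,z_l\rangle=0,\qquad\langle b_i,1\rangle=\kappa D_{0i},\qquad\langle b_i,b_j\rangle=\kappa D_{ij}. \tag{1}$$

For $0\le i\le n$, let $h_i^\pm$ take the value 1 on the singletons $\{(2i+1)^\pm\}$ and $\{(2i+2)^\pm\}$, the value $m$ on their union, and the value 0 elsewhere. These functions have disjoint supports, and

$$\langle h_i^\pm,z_l\rangle=0,\qquad\langle h_i^\pm,1\rangle=\pm m,\qquad\langle h_i^\pm,h_i^\pm\rangle=\mp m(m-2).$$

Put $e_i=h_i^++h_i^-$ and $o_i=h_i^+-h_i^-$. Among the functions $1,z_l,e_i,o_i$, the only non-zero products are

$$\langle o_i,1\rangle=2m,\qquad\langle e_i,o_i\rangle=-2m(m-2).$$

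It follows that, for any integer $N$, the integer-valued functions

$$b_i=e_i+2(m-2)D_{0i}\,o_0+\sum_{j=1}^nD_{ij}(o_0-o_j)+N\sum_lz_l\qquad(1\le i\le n)$$

satisfy (1) with $\kappa=4m(m-2)$. They are non-negative for large $N$, since $\sum_lz_l\ge1$ on $\Omega$. Finally, if row $i$ of $D$ is zero, then (1) remains true when $b_i$ is replaced by 0. □

### 4.2 The projection theorem

**Theorem 1** *Let $B\subseteq\mathbb R^d\times\mathbb R$ be representable, and suppose that the last coordinate is bounded on $B$. Then the projection of $B$ onto $\mathbb R^d$ is representable. In particular, every coordinate projection of a bounded representable set is representable.*

*Proof* Write $B=\{(t,\lambda):M(t)+\lambda D\in H_{n_1,n_2}\}$, and apply Lemma 5 to $D$. Introduce integer variables $z\in\mathbb Z^k_+$. For $\omega\in\{0,1\}^k$, let

$$\delta_\omega(z)=\sum_{l:\,\omega_l=0}z_l+\sum_{l:\,\omega_l=1}(1-z_l).$$

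Consider the rational inequalities

$$\begin{aligned}
z_l&\le1&&\text{for all }l,\\
\delta_\omega(z)&\ge1&&\text{for }\omega\notin\Omega\cup\{0\},\\
x_i&\ge b_i(\omega)\bigl(1-\delta_\omega(z)\bigr)&&\text{for }\omega\in\Omega\text{ and }b_i(\omega)>0.
\end{aligned}\tag{2}$$

Let $Z$ be the set of points of $X\times\mathbb Z^k_+$ that satisfy (2). It consists of the points $(x,0)$ with $x\in X$, and the points $(x,\omega)$ with $x\in X$, $\omega\in\Omega$ and $x\ge b(\omega)$.

For a rational $\varepsilon\in(0,1)$, define

$$\pi_\omega(\lambda)=\frac{1-\varepsilon}{|\Omega|}-\frac{\varepsilon\lambda\nu_\omega}{\kappa}.$$

Take $\varepsilon$ so small that these numbers are non-negative whenever $(t,\lambda)\in B$. By Lemma 5(b), the matrix

$$M'(t)=\varepsilon\bigl((M(t)+\lambda D)\oplus0\bigr)+\sum_{\omega\in\Omega}\pi_\omega(\lambda)\,\varphi(b(\omega),\omega)\tag{3}$$

does not depend on $\lambda$. It is a rational affine function of $t$, with top-left entry 1. By Lemma 2, it suffices to show that $M'(t)\in\operatorname{conv}\varphi(Z)$ if and only if $(t,\lambda)\in B$ for some $\lambda$.

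If $(t,\lambda)\in B$, then (3) expresses $M'(t)$ as a convex combination of members of $\operatorname{conv}\varphi(Z)$.

Conversely, let $M'(t)=\mathbb E\,\varphi(x,z)$ with $(x,z)\in Z$. Comparing the blocks $\mathbb E\,zz^T$ and using Lemma 5(a), we find a real $\lambda$ such that $\Pr(z=\omega)=\pi_\omega(\lambda)$ for all $\omega\in\Omega$. Use this $\lambda$ in (3). Comparing the blocks $\mathbb E\,xz^T$ gives

$$\sum_{\omega\in\Omega}\mathbb E\left[(x-b(\omega))\,\mathbf 1_{z=\omega}\right]\omega^T=0 .$$

All terms are non-negative and every $\omega$ is non-zero. Hence $x=b(\omega)$ whenever $z=\omega\in\Omega$. Subtracting these atoms from (3) leaves

$$\mathbb E\left[\varphi(x)\mathbf 1_{z=0}\right]=\varepsilon\,(M(t)+\lambda D).$$

The top-left entry shows that $\Pr(z=0)=\varepsilon$. Therefore $M(t)+\lambda D=\mathbb E[\varphi(x)\mid z=0]$ lies in $H_{n_1,n_2}$. □

### 4.3 Irrational coefficients

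From now on, $\theta=2\cos(\pi/7)$. This is the largest eigenvalue of

$$G=\begin{pmatrix}1&1&0\\1&0&1\\0&1&0\end{pmatrix},$$

whose characteristic polynomial $\lambda^3-\lambda^2-2\lambda+1$ is irreducible over $\mathbb Q$. The other two roots are $\theta^2-\theta-1$ and $2-\theta^2$.

**Proposition 3** *Every polytope defined by linear inequalities with coefficients in $\mathbb Z[\theta]$ is representable.*

*Proof* For $a\ge0$, the equation $a'=\theta a$ holds if and only if there is a symmetric matrix $Y$ with

$$a'I-aG\succeq0,\qquad Y\succeq0,\qquad\operatorname{tr}Y=a,\qquad\operatorname{tr}(GY)=a'.\tag{4}$$

Indeed, the first condition says that $a'\ge\theta a$, and the others imply that $a'\le\theta a$. When $a'=\theta a$, take $Y=avv^T$ for a unit eigenvector $v$ belonging to $\theta$.

After an integer translation, the polytope lies in $\mathbb R^d_+$. Using (4), introduce coordinates $t_i'=\theta t_i$ and $t_i''=\theta t_i'$. The defining inequalities are rational in $(t,t',t'')$, and all the new coordinates are bounded. So the polytope is a coordinate projection of a bounded rational spectrahedron. Now apply Lemma 4 and Theorem 1. □

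## 5 Encoding arithmetic

A quadratic equation $q(x)=0$ can be enforced through moments provided that $q(x)\ge0$ is already known. This suggests the following definition.

**Definition 2** A *system* consists of variables $x\in X_{n_1,n_2}$, linear equations $Ax=b$ with coefficients in $\mathbb Z[\theta]$, and an integer polynomial $q$ of degree at most two that is non-negative on $\{x\in X_{n_1,n_2}:Ax=b\}$. Its *solutions* are the points of this set with $q(x)=0$. A set is *definable* if it is a coordinate projection of the solution set of a system.

Two systems, which may share variables, can be combined by collecting their equations and adding their polynomials. We may also use linear inequalities, by adding slack variables, and free integer variables, by writing them as differences.

### 5.1 Units

For $\eta\in\mathbb Z[\theta]$, let $\eta^{(1)}=\eta$, $\eta^{(2)}$ and $\eta^{(3)}$ be its conjugates. Each is a linear form, with coefficients in $\mathbb Z[\theta]$, in the integer coordinates of $\eta$ with respect to $1,\theta,\theta^2$.

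Let $\Gamma$ be the group of units of $\mathbb Z[\theta]$ whose three conjugates are positive. Its members satisfy $\eta^{(1)}\eta^{(2)}\eta^{(3)}=1$.

**Lemma 6** *(a) Only finitely many $\eta\in\Gamma$ have $(\eta^{(1)},\eta^{(2)})$ in a given compact rectangle in $(0,\infty)^2$. If the rectangle is rational, their list can be computed.*

*(b) For each $k$, the set $\{\eta^{(k)}:\eta\in\Gamma\}$ is dense in $(0,\infty)$.*

*(c) For every non-empty open interval $I\subseteq(0,\infty)$, there are $\eta\in\Gamma$ with $\eta^{(1)}\in I$ and $\eta^{(2)}$ arbitrarily large.*

*Proof* In (a), all three conjugates are explicitly bounded, and hence so are the integer coordinates of $\eta$.

The group $\Gamma$ contains all squares of units, so it has rank two by Dirichlet's theorem. The homomorphism $\eta\mapsto\log\eta^{(k)}$ is injective. Its image is thus a non-cyclic subgroup of $\mathbb R$, which proves (b).

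For (c), fix $\eta$ with $\eta^{(1)}\in I$, and a small $\delta>0$. The set of $\zeta\in\Gamma$ with $|\log\zeta^{(1)}|\le\delta$ is infinite by (b). By (a), $\log\zeta^{(2)}$ is unbounded on this set. It is unbounded above, because the set is closed under inversion. Now take the products $\eta\zeta$. □

**Lemma 7** *The set of vectors*

$$\bigl(\eta^{(1)},\eta^{(2)},\eta^{(3)},1/\eta^{(1)},1/\eta^{(2)},1/\eta^{(3)}\bigr)\qquad(\eta\in\Gamma)\tag{5}$$

*is definable. Moreover, there is an integer constant $c\ge1$ such that each vector (5) extends to a solution in which no variable exceeds $c$ times the largest entry of (5).*

*Proof* Take two elements $\eta,\zeta\in\mathbb Z[\theta]$, each given by three free integer variables. Take also continuous variables $v_k,w_k\ge0$, and impose

$$v_k=\eta^{(k)},\quad w_k=\zeta^{(k)}\quad(k=1,2,3),\qquad\sum_kv_k\ge1,\qquad\sum_kw_k\ge1 .$$

These constraints make $\eta$ and $\zeta$ non-zero. All their conjugates are then positive, and the norms $v_1v_2v_3$ and $w_1w_2w_3$ are positive integers. By the arithmetic–geometric mean inequality,

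$$q=v_1w_1+v_2w_2+v_3w_3-3\ge0,$$

with equality if and only if $v_kw_k=1$ for all $k$. Equality thus means that $\eta\in\Gamma$ and $\zeta=\eta^{-1}$. Conversely, every such pair satisfies the constraints.

For the last statement, the integer coordinates are fixed linear functions of $v$ and $w$. Each can be written as a difference of non-negative integers, one of which is zero. The two slacks are at most $\sum v_k$ and $\sum w_k$. □

We may therefore introduce a unit $\eta\in\Gamma$ into a system, and use the six numbers (5) in linear constraints.

### 5.2 Recursively enumerable sets

Lemmas 6 and 7 provide reciprocals on a dense set. Products can be recovered from sums and reciprocals by the classical device behind Hua's identity, namely $\frac1a-\frac1{a+1}=\frac1{a(a+1)}$. Integrality then removes the approximation error.

**Lemma 8** *Every r.e. subset of $\mathbb Z^k_+$ is definable.*

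*Proof* Take integer variables $a,a'\ge1$ and units $\eta_1,\dots,\eta_6\in\Gamma$, subject to

$$\begin{aligned}
&\eta_1\ge a,&&\eta_2\le a+1,&&2\eta_3\le2a'+1,&&\eta_3^{-1}\le\eta_1^{-1}-\eta_2^{-1},\\
&\eta_4\le a,&&\eta_5\ge a+1,&&2\eta_6\ge2a'-1,&&\eta_6^{-1}\ge\eta_4^{-1}-\eta_5^{-1}.
\end{aligned}$$

The first row implies that $a'+\frac12\ge a(a+1)$, and the second that $a'-\frac12\le a(a+1)$. Hence $a'=a(a+1)$.

Conversely, suppose that $a'=a(a+1)$. If each $\eta_i$ is replaced by its bound, the last inequality in each row holds strictly. By Lemma 6(b), we can choose units arbitrarily close to the bounds and on the required sides. So the graph of $p(a)=a(a+1)$ on the positive integers is definable.

For $u,v\in\mathbb Z_+$ we have

$$2uv=p(u+v+1)-p(u+1)-p(v+1)+2,$$

so multiplication of non-negative integers is definable. A polynomial equation over $\mathbb Z_+$ can be broken into additions and multiplications, once its negative terms have been moved to the other side. The result now follows from the theorem of Davis, Putnam, Robinson and Matiyasevich. □

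### 5.3 Arbitrary sets

A continuous variable can store an arbitrary set of integers in its digits, and a fixed system can read them.

**Proposition 4** *For each $k\ge1$ there is a definable set $W\subseteq\mathbb Z^k_+\times\mathbb R_+$ such that every $R\subseteq\mathbb Z^k_+$ has the form $\{a:(a,\alpha)\in W\}$ for some $\alpha\in[0,1]$. If $R$ is r.e., then a rational such $\alpha$ can be computed from a program that lists $R$.*

*Proof* Fix a computable bijection $j:\mathbb Z^k_+\to\mathbb Z_+$. For $e\in\mathbb Z_+$, let $R_e\subseteq\mathbb Z^k_+$ be the set listed by the $e$th program. Attach the following open intervals to each $a\in\mathbb Z_+^k$:

- the interval $J_e=(1-2^{-e-1},\,1-2^{-e-2})$, for each $e$ with $a\in R_e$;
- the interval $\bigl((l-\frac12)h,\,(l+\frac12)h\bigr)$, where $h=4^{-j(a)-1}$, for each odd positive integer $l$ with $lh\le\frac13$.

Let $W$ be the set of pairs $(a,s)$ such that $s$ lies in an interval attached to $a$.

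Since $\mathbb Z[\theta]$ is dense in $\mathbb R$, we have $(a,s)\in W$ if and only if $\zeta\le s\le\zeta'$ for some $\zeta,\zeta'\in\mathbb Z[\theta]$ lying in a common interval attached to $a$. The two inequalities are linear over $\mathbb Z[\theta]$. The remaining requirement is an r.e. condition on $a$ and the integer coordinates of $\zeta$ and $\zeta'$. So $W$ is definable by Lemma 8.

The intervals $J_e$ are disjoint and lie in $(\frac12,1)$, whereas those of the second kind lie in $(0,\frac12)$. For $R=R_e$ we can therefore take $\alpha$ to be the midpoint of $J_e$.

For an arbitrary $R$, take $\alpha=\sum_{a\in R}4^{-j(a)-1}\le\frac13$. For any $a$, with $h$ as above, the fractional part of $\alpha/h$ is at most $\frac13$. Its integer part is odd exactly when $a\in R$. Hence $(a,\alpha)\in W$ if and only if $a\in R$. □

## 6 Universality

### 6.1 A universal family

Theorem 1 removes only bounded parameters, whereas the auxiliary variables of Sect. 5 can be enormous. We deal with this by storing a point of a convex set in the *ratios* of some still larger variables. A solution can then be given so small a weight that all its moments are bounded, while the ratios remain visible.

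**Theorem 2** *For each $d\ge1$ there is a representable set $B\subseteq\mathbb R^{d+2}$ with the following property. For every open convex set $C\subseteq(1,2)^d$, there is an $\alpha\in[0,1]$ such that*

$$C=\{t\in\mathbb R^d:\ (t,\alpha,\alpha^2)\in B\}.\tag{6}$$

*If $C\cap\mathbb Q^d$ is r.e., then a rational such $\alpha$ can be computed from a program that lists $C\cap\mathbb Q^d$.*

*Proof* We construct $B$, choose $\alpha$, and then prove the two inclusions in (6).

*Step 1: the set $B$.* Let $W$ be given by Proposition 4 with $k=d+1$. Form a system with integer variables $a=(a_0,\dots,a_d)$, a continuous variable $s$ and units $\eta_0,\dots,\eta_d\in\Gamma$. Writing $u_i$ for the variable $\eta_i^{(2)}$, we require

$$(a,s)\in W,\qquad a_i\le1/\eta_i^{(1)}\le a_i+1\quad(0\le i\le d),\qquad u_0\le u_i\le2u_0\quad(1\le i\le d).\tag{7}$$

Let $x$ be the vector of all variables of this system, $Ax=b$ its equations and $q$ its polynomial. Add an integer variable $g$ and a continuous variable $r$, and let $H$ be the hull for the variables $(x,g,r)$.

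With $c$ as in Lemma 7, let $\Pi$ be the set of tuples $(t,\alpha,\beta,M)$ such that $M$ is symmetric, $M_{00}=1$, all entries of $M$ lie in $[0,4c^2+1]$, and

$$M[g(g-1)]=0,\qquad M[gr]=0,\qquad M[(1-g)x_j]=0\quad\text{for all }j,\tag{8}$$

$$M\bigl[\|Ax-bg\|^2\bigr]=0,\qquad M\bigl[q(x)-q(0)(1-g)\bigr]=0,\tag{9}$$

$$M[s+r]=\alpha,\qquad M[(s+r)^2]=\beta,\tag{10}$$

$$M[u_0^2]=1,\qquad M[u_0u_i]=t_i\quad(1\le i\le d).\tag{11}$$

This is a polytope defined over $\mathbb Z[\theta]$, so it is representable by Proposition 3. The set of tuples with $M\in H$ is representable by definition. By Lemma 3 and Theorem 1, so is

$$B=\{(t,\alpha,\beta):\ (t,\alpha,\beta,M)\in\Pi\text{ for some }M\in H\}.$$

Note that $B$ depends only on $d$.

*Step 2: the parameter $\alpha$.* Let $C$ be given. For a vector $a$ of $d+1$ positive integers and for $1\le i\le d$, put

$$\Gamma_i(a)=\left\{\xi\in\Gamma:\ \frac{a_i}{a_0+1}\le\frac1{\xi^{(1)}}\le\frac{a_i+1}{a_0},\quad1\le\xi^{(2)}\le2\right\}.$$

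Let $R$ be the set of those positive vectors $a$ for which

$$\bigl(\xi_1^{(2)},\dots,\xi_d^{(2)}\bigr)\in C\quad\text{for all }(\xi_1,\dots,\xi_d)\in\Gamma_1(a)\times\dots\times\Gamma_d(a).$$

Choose $\alpha$ for $R$ as in Proposition 4.

The sets $\Gamma_i(a)$ are finite and computable by Lemma 6(a). A point lies in the open convex set $C$ if and only if it lies in a rational box whose vertices all belong to $C$. Hence a program that lists $C\cap\mathbb Q^d$ yields one that lists $R$, and from it we can compute a rational $\alpha$.

Let $C'$ denote the right-hand side of (6). It is convex.

*Step 3: $C'\subseteq C$.* Let $t\in C'$, and let $M=\mathbb E\,\varphi(x,g,r)$ satisfy (8)–(11) with $\beta=\alpha^2$. By (8), we have $g\in\{0,1\}$, with $x=0$ when $g=0$ and $r=0$ when $g=1$. The first equation in (9) gives $Ax=b$ when $g=1$.

The polynomial in the second equation of (9) therefore vanishes when $g=0$, and equals $q(x)\ge0$ when $g=1$. So $x$ is a solution of the system whenever $g=1$. By (10), $s+r$ has variance zero, and thus $s=\alpha$ whenever $g=1$.

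Consider an atom with $g=1$. By (7), we have $a\in R$ and $\eta_i/\eta_0\in\Gamma_i(a)$ for each $i\ge1$. The definition of $R$ gives $(u_1,\dots,u_d)/u_0\in C$. Now (11) reads

$$t=\mathbb E\left[u_0^2\cdot\frac{(u_1,\dots,u_d)}{u_0}\,\mathbf 1_{g=1}\right],\qquad\mathbb E\left[u_0^2\,\mathbf 1_{g=1}\right]=1 .$$

So $t$ is a convex combination of points of $C$.

*Step 4: $C\subseteq C'$.* By Lemma 6(b), the points of $C$ of the form $t=(\xi_1^{(2)},\dots,\xi_d^{(2)})$, with $\xi_i\in\Gamma$, are dense in $C$. A convex set has the same interior as its closure [18, Theorem 6.3]. It is therefore enough to show that each such $t$ lies in $C'$.

Put $\xi_0=1$ and $w_i=1/\xi_i^{(1)}$. Take a large real number $N$ such that none of $Nw_0,\dots,Nw_d$ is an integer, and set $a_i=\lfloor Nw_i\rfloor\ge1$. As $N$ grows, both bounds on $1/\xi^{(1)}$ in the definition of $\Gamma_i(a)$ tend to $w_i$. By Lemma 6(a), we can fix $N$ so that $\Gamma_i(a)\subseteq\{\xi_i\}$ for $1\le i\le d$. Then $a\in R$. Set $s=\alpha$, and fix values of the auxiliary variables that witness $(a,\alpha)\in W$.

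By Lemma 6(c), we can choose $\eta_0\in\Gamma$ with $1/\eta_0^{(1)}$ so close to $N$ that $a_i\le w_i/\eta_0^{(1)}\le a_i+1$ for all $i$, and with $u_0=\eta_0^{(2)}\ge1$ as large as we wish. Put $\eta_i=\xi_i\eta_0$. Then (7) holds, and $u_i=t_iu_0$ for $i\ge1$. The six numbers (5) belonging to $\eta_i$ satisfy

$$\eta_i^{(1)},\ 1/\eta_i^{(2)}\le1,\qquad1/\eta_i^{(1)},\ \eta_i^{(3)}\le a_i+1,\qquad\eta_i^{(2)},\ 1/\eta_i^{(3)}\le2u_0 .$$

The slacks of the inequalities in (7) are at most $u_0$. The values of $a$, $s$ and the witnesses for $W$ do not depend on $\eta_0$. By Lemma 7, a large enough $u_0$ therefore gives a solution $x$ in which no variable exceeds $2cu_0$.

Finally, put

$$M=u_0^{-2}\,\varphi(x,1,0)+(1-u_0^{-2})\,\varphi(0,0,\alpha)\in H .$$

The entries of the first term are at most $4c^2$, and those of the second are at most 1. The polynomials in (8) and (9) vanish at both atoms, and $s+r=\alpha$ at both. Also, (11) holds because $u_i=t_iu_0$. Hence $(t,\alpha,\alpha^2,M)\in\Pi$, and $t\in C'$. □

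### 6.2 The main theorem

**Theorem 3** *For each $d\ge1$ there exist $n_1$ and $n_2$ such that the following hold for every bounded open convex set $C\subseteq\mathbb R^d$.*

*(a) The set $C$ is a section of $H_{n_1,n_2}$.*

*(b) The set $C$ is a rational section of $H_{n_1,n_2}$ if and only if $C\cap\mathbb Q^d$ is r.e.*

*Proof* Write the set $B$ of Theorem 2 as a rational section of some $H_{n_1,n_2}$, by means of a map $M(t,\alpha,\beta)$. After a rational scaling and translation, we may assume that $C\subseteq(1,2)^d$. For a suitable $\alpha$, the map $t\mapsto M(t,\alpha,\alpha^2)$ then exhibits $C$ as a section. This map is rational when $\alpha$ is. This proves (a) and the sufficiency in (b). Necessity follows from Proposition 1. □

The theorem remains true for all larger $n_1$ and $n_2$, since extra variables can be given zero moments.

## 7 Consequences for the moment problem

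We first settle the status of the membership problem for large $n_1$ and $n_2$.

**Corollary 1** *Fix sufficiently large $n_1$ and $n_2$. The set of rational points of $H_{n_1,n_2}$ is complete for the r.e. sets under many-one reductions. In particular, no algorithm decides whether given rational numbers are the first and second moments of a random vector in $\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}$.*

*Proof* The set is r.e. by Proposition 1. Take $d=1$, and let $M$ be the map in the proof of Theorem 3. Given a Turing machine, let $C=(1,2)$ if it halts and $C=\emptyset$ otherwise. From the machine we can write a program that lists $C\cap\mathbb Q$, and so compute a rational $\alpha$ as in Theorem 2. The machine halts if and only if $M(\frac32,\alpha,\alpha^2)\in H_{n_1,n_2}$. □

It follows that no computable function of the data bounds the integer values needed to realise a rational point of the hull. Such a bound would reduce the problem to membership in a single set $H^N$.

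Non-computability is present even when only one moment is allowed to vary.

**Corollary 2** *For a real number $\gamma>0$, the following are equivalent.*

*(a) The set of rationals greater than $\gamma$ is r.e.*

*(b) For some $n_1$ and $n_2$, one can fix all coordinates except $y_{nn}$ at rational values in such a way that $(x,y)\in H_{n_1,n_2}$ if and only if $y_{nn}>\gamma$.*

*Proof* Proposition 1 shows that (b) implies (a). Assume (a), and choose a rational $\rho>0$ with $2\rho^2<\gamma$. The set

$$C=\{\lambda>0:\ \rho^2(1+1/\lambda)>\gamma\}$$

is an open subinterval of $(0,1)$, and its rational points are r.e. By Theorem 3, it is representable.

For two continuous variables $v$ and $w$, consider

$$M_2(\tau,\lambda)=\begin{pmatrix}1&1&1\\1&1+\lambda&2\\1&2&\tau\end{pmatrix}.$$

For $0<\lambda<1$, this matrix lies in $H_{0,2}$ if and only if $\tau\ge1+1/\lambda$. Necessity holds because the covariance matrix must be positive semidefinite. For sufficiency, take independent non-negative random variables $U$ and $V$ of mean 1, with $\mathbb EU^2=1+1/\lambda$ and $\mathbb EV^2=\tau/(1+1/\lambda)$. Then set $v=1-\lambda+\lambda U$ and $w=UV$.

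By Lemma 3, the set $\{(\tau,\lambda):\lambda\in C,\ \tau\ge1+1/\lambda\}$ is representable. Remove $\lambda$ as in the proof of Theorem 1, taking $\varepsilon=2/N^2$ for a large integer $N$. The result represents $\{\tau:\rho^2\tau>\gamma\}$.

In that proof, the row of $D$ belonging to $w$ is zero. By Lemma 5(c), the variable $w$ vanishes on the added atoms and does not occur in (2). Consequently $\tau$ appears in only one entry of the final matrix, namely $M[w^2]=\varepsilon\tau/2=\tau/N^2$. Multiply the continuous variable $w$ by $\rho N$ and list it last. Then $y_{nn}=\rho^2\tau$, and all other coordinates are rational constants. □

The line in Corollary 2(b) meets $\mathrm{MIQ}^+_{n_1,n_2}$ in a half-line $y_{nn}\ge\gamma'$, where $\gamma'$ is algebraic by Proposition 2. Now take $\gamma=2-\sum_{e\in E}4^{-e-1}$, where $E\subseteq\mathbb Z_+$ is the halting set. This number satisfies (a) and is not computable, so $\gamma'<\gamma$. Membership in the hull is therefore undecidable even on one fixed rational half-line that lies entirely in the closure.

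## 8 Concluding remarks

The hull $H_{n_1,n_2}$ and its closure differ only on the boundary, so our results place no limit on cutting-plane methods. They do show that, for large $n_1$ and $n_2$, passing to the closure in [4] is a substantial step. It replaces a set that is undecidable, and universal for bounded open convex sets of a given dimension, by one that is decidable and whose sections have boundaries covered by countably many algebraic hypersurfaces.

Several questions remain. The values of $n_1$ and $n_2$ produced by our proof are very large, and we have not tried to reduce them. Integer variables are needed, since every section of $H_{0,n}$ is semialgebraic. Our proof also relies on continuous variables, which carry the conjugates of the units, and it would be interesting to know whether one or two of them suffice for Corollary 1. Finally, Theorem 3 concerns only bounded open sets. A characterisation of all bounded rational sections would have to say which parts of the boundary can be present.
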